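# The Price of Nested Exemplars under the Self-Representation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy exemplar selection produces one ordering of the data, which can be cut off at any budget. For $k$-centers this convenience costs only a constant factor. We determine what it costs in the $\ell_1$ self-representation model of You, Li, Robinson and Vidal. Let $\lambda$ be the regularization parameter, $D$ the ambient dimension, and $\Lambda=\min\{\lambda,\sqrt D\}$. As $\Lambda\to\infty$, we construct datasets on which every ordering, however it is computed, is worse than the best $k$ exemplars by a factor $\Lambda^{1/2-o(1)}$ for some $k$. More generally, suppose that the ordering may use $\rho k$ exemplars for a fixed $\rho\in[1,4)$. The unavoidable factor is then $\Lambda^{1/M(\rho)-o(1)}$, where $M(\rho)$ is an integer defined by a finite bidding problem. The exponent is $1/2$ until $\rho$ reaches the golden ratio and $1/3$ until $\rho$ reaches $2$. It is positive for every $\rho<4$, whereas nothing is lost at $\rho=4$. Orderings that attain these exponents always exist, provided that $3D$ further exemplars are allowed when $\lambda>\sqrt D$. The lower bound holds with this allowance too, and it uses no complexity assumption.

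## 1 Introduction

When a dataset is too large to label or process in full, it is often replaced by a few of its own points, called exemplars. The number of exemplars that one can afford is rarely known in advance. A labeling budget may grow, for instance, and labels that have been paid for should not be discarded. This favors methods whose selections are *nested*, that is, methods that order the data once and return a prefix of the ordering.

For $k$-centers, nesting is almost free. Every prefix of the farthest first traversal has a covering radius within a factor $2$ of the optimum for its size [2]. You, Li, Robinson and Vidal [1] carried this algorithm over to data in a union of subspaces. They measure how well a set $\mathcal X_0\subseteq\mathcal X$ represents a unit vector $x\in\mathcal X$ by

$$f_\lambda(x,\mathcal X_0)=\min_{c}\ \|c\|_1+\frac\lambda2\Big\|x-\sum_{x_i\in\mathcal X_0}c_ix_i\Big\|_2^2, \tag{1}$$

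and seek $k$ exemplars that minimize $F_\lambda(\mathcal X_0)=\max_{x\in\mathcal X}f_\lambda(x,\mathcal X_0)$. Their farthest first search (FFS) repeatedly adds the point of largest cost. One advantage that they note over convex selection methods such as [3] is that FFS can be stopped at any size.

For $\lambda=\infty$ and independent subspaces, it is proved in [1] that FFS finds a basis of every subspace. The cost of its prefixes is not compared with the optimum. *We ask how good such a guarantee could be, for FFS or for any other method that can be stopped at any size.*

### 1.1 Paper contributions

We compare the first $\rho k$ points of an ordering with the best $k$ points, for all $k$ at once. For fixed $\rho$ and $\Lambda=\min\{\lambda,\sqrt D\}\to\infty$, the best ratio that can be guaranteed on all datasets is given below, where $\varphi=(1+\sqrt5)/2$. When $\lambda>\sqrt D$ and $\rho<4$, the upper bound uses $3D$ additional exemplars.

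| Oversampling factor | Best ratio |
|---|---|
| $1\le\rho<\varphi$ | $\Lambda^{1/2+o(1)}$ |
| $\varphi\le\rho<2$ | $\Lambda^{1/3+o(1)}$ |
| $2\le\rho<4$ | $\Lambda^{1/M(\rho)+o(1)}$, with $4\le M(\rho)<\infty$ |
| $\rho\ge4$ | $1$ |

The upper bounds, including the last row, are short adaptations of an argument of Chrobak, Kenyon, Noga and Young [5]. Our main contribution is the lower bound.

- We construct datasets made of disjoint layers with prescribed relative sizes, in which each larger layer is a polynomially better set of exemplars. This benefit is lost if a small fixed fraction is omitted from that layer and from each larger one (Theorem 2).
- We deduce that no ordering improves on the exponents in the table, even with $3D$ additional exemplars (Theorem 3). In particular, no modification of FFS that keeps its selections nested has a constant ratio with $\rho<4$.
- We show that the loss affects a constant fraction of the data. The table therefore also holds when the maximum in $F_\lambda$ is replaced by the average.

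### 1.2 Related work

**Incremental clustering.** Nested solutions with a constant ratio and no oversampling exist for metric $k$-centers [2] and $k$-medians [4]–[6]. Arutyunova and Röglin [7] determine the analogous constants for hierarchical clustering. Bernstein, Disser and Groß [8] obtain constant ratios for a class of incremental maximization problems.

The closest work is [5], which shows through online bidding that the oversampling factor $4$ is necessary and sufficient to match the optimal $k$-median cost exactly. We use its reduction in both directions, including the idea of disjoint candidate solutions of increasing size. The candidate solutions in [5] have nearly equal costs, and by [2], [4] no metric instance of these problems forces more than a constant loss. A polynomial loss therefore needs a different construction. We know of no earlier lower bound for nested selection under the cost (1).

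**Spanning subsets with small coefficients.** Exemplars for $\lambda=\infty$ are approximate $\ell_1$ volumetric spanners. Bhaskara, Mahabadi and Vakilian [9] show that $3D$ points always give cost $O(\sqrt D)$, and that this is nearly the best absolute bound. Indyk, Mahabadi, Oveis Gharan and Rezaei [10] analyze a related greedy algorithm. The lower bounds for spanners in these papers use nearly orthogonal vectors, for which all proper subsets are poor. They do not separate nested selections from optimal ones.

**Tools.** Our construction uses invertible substitutions of the kind found in the lifting scheme [11]. Its analysis uses a robust form of the stopping sets of coding theory [12]. It also uses approximate null vectors supported on trees, an idea that appears in the work of Guruswami, Manohar and Mosheiff on sparse random matrices [13].

## 2 Nested Exemplar Selection

In this section we fix the model and describe orderings that achieve the upper bounds.

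### 2.1 Costs and orderings

A *dataset* is a set $\mathcal X$ of $N$ unit vectors in $\mathbb R^D$. We allow $\lambda\in(1,\infty]$. Here $f_\infty(x,\mathcal X_0)$ is the least $\ell_1$ norm of an exact representation of $x$ by $\mathcal X_0$, and is infinite if there is none.

The function $f_\lambda(x,\mathcal X_0)$ is nondecreasing in $\lambda$ and nonincreasing in $\mathcal X_0$. It satisfies

$$\tfrac12\le 1-\tfrac1{2\lambda}\le f_\lambda(x,\mathcal X_0)\le\tfrac\lambda2, \tag{2}$$

and it equals $1-\frac1{2\lambda}$ when $x\in\mathcal X_0$. See [1, Lemmas 1 and 2] for finite $\lambda$; the case $\lambda=\infty$ is immediate. We write

$$F^*_\lambda(k)=\min_{|\mathcal X_0|\le k}F_\lambda(\mathcal X_0),\qquad F^{\rm av}_\lambda(\mathcal X_0)=\frac1N\sum_{x\in\mathcal X}f_\lambda(x,\mathcal X_0).$$

Given an ordering of $\mathcal X$ and a real $t\geq0$, the *prefix* $\mathcal X^{(t)}$ consists of its first $\min\{\lfloor t\rfloor,N\}$ points. All logarithms are natural.

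### 2.2 An ordering based on bidding

Suppose that we have $m$ exemplar sets of increasing size and quality. We can form an ordering by listing some of them one after another. The following quantity is the oversampling that this requires. It is the ratio of online bidding [5] with $m$ possible targets.

**Definition 1 (Bidding ratio).** For $a=(a_1,\dots,a_m)$ with $0<a_1\le\dots\le a_m$, let

$$\beta(a)=\min_{0=i_0<i_1<\dots<i_\ell=m}\ \max_{1\le t\le \ell}\ \frac{a_{i_1}+\dots+a_{i_t}}{a_{i_{t-1}+1}}. \tag{3}$$

Let $\rho_m$ be the supremum of $\beta(a)$ over all such $a$. For $1\le\rho<4$, let $M(\rho)$ be the least $m$ with $\rho_m>\rho$.

**Lemma 1.** *We have $\rho_1=1$, $\rho_2=\varphi$ and $\rho_3=2$. Moreover, $\rho_m<4$ for every $m$, and $\sup_m\rho_m=4$.*

The proof is in the Appendix. The lemma shows that $2\le M(\rho)<\infty$, that $M(\rho)$ takes the values shown in the table, and that $M(\rho)\to\infty$ as $\rho\to4$.

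**Lemma 2.** *Let $1\le\rho<4$ and $M=M(\rho)$. Let $G$ be a nonincreasing function on the subsets of $\mathcal X$, with values in $[\mu,\mu B]$ and $G(\mathcal X)=\mu>0$. Then some ordering satisfies*

$$G(\mathcal X^{(\rho k)})\le B^{1/M}\min_{|\mathcal X_0|\le k}G(\mathcal X_0)\quad\text{for all }k\ge1.$$

*Proof.* For $1\le j\le M-1$, let $\mathcal B_j$ be a smallest nonempty set with $G(\mathcal B_j)\le\mu B^{1-j/M}$, and put $a_j=|\mathcal B_j|$. These sizes are nondecreasing, and $\beta(a)\le\rho_{M-1}\le\rho$. Take indices that attain (3). List the points of $\mathcal B_{i_1},\mathcal B_{i_2},\dots$ without repetitions, followed by the remaining points.

Fix $k$, and let $j$ be the number of indices $i$ with $a_i\le k$. Every set of at most $k$ points has value at least $\mu B^{1-(j+1)/M}$. It therefore suffices to show that $G(\mathcal X^{(\rho k)})\le\mu B^{1-j/M}$.

This is trivial if $j=0$. Otherwise, take the first $t$ with $i_t\ge j$. Then

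$$a_{i_1}+\dots+a_{i_t}\le\rho a_{i_{t-1}+1}\le\rho a_j\le\rho k.$$

Hence $\mathcal X^{(\rho k)}$ contains $\mathcal B_{i_t}$, which gives the bound. ∎

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^D$ be a dataset, let $1\le\rho<4$, and let $M=M(\rho)$. Each of the following inequalities is achieved by some ordering, simultaneously for all $k\ge1$:*

*(i) $F_\lambda(\mathcal X^{(\rho k)})\le\lambda^{1/M}F^*_\lambda(k)$, if $\lambda<\infty$;*

*(ii) $F_\lambda(\mathcal X^{(\rho k+3D)})\le(12D)^{1/(2M)}F^*_\lambda(k)$;*

*(iii) $F_\lambda(\mathcal X^{(4k)})\le F^*_\lambda(k)$.*

*The same statements hold for $F^{\rm av}_\lambda$ and its optimum.*

*Proof.* Put $\mu=1-\frac1{2\lambda}$. Part (i) follows from (2) and Lemma 2 with $G=F_\lambda$ and $B=\lambda$.

For (ii), we use [9, Theorem 3.6]: some set of at most $3D$ data points represents every data point exactly, with coefficients of $\ell_2$ norm at most $1$. By the Cauchy–Schwarz inequality, this set has cost at most $\sqrt{3D}$. Apply Lemma 2 with $G=\min\{F_\lambda,\sqrt{3D}\}$ and $B=\sqrt{12D}$, and move this set to the front of the resulting ordering.

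For (iii), list optimal sets for the budgets $1,2,4,\dots$, as in [5]. If $2^t$ is the least power of two that is at least $k$, the set for budget $2^t$ is complete after at most $2^{t+1}\le4k$ points.

All three arguments apply unchanged to $F^{\rm av}_\lambda$. ∎

These orderings are built from optimal subsets, and we do not claim that they can be found efficiently. Lemma 2 also uses none of the linear structure of (1). The next two sections show that this structure cannot improve the exponent.

## 3 Theoretical Analysis of a Layered Dataset

Fix $M\geq2$, integers $0<a_1<\dots<a_M$, and $\eta\in(0,1)$. Constants in this section depend only on these quantities.

For a large parameter $\omega$, we build layers of sizes $a_1p,\dots,a_Mp$ such that layer $j$ represents all the data at cost about $\omega^{1-j/M}$. We then show that a set which omits $\eta p$ points from each of the layers $j,\dots,M$ is worse by a factor of about $\omega^{1/M}$.

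### 3.1 Construction

Define the constants

$$\gamma=\frac{\eta}{8a_M},\qquad K=\lceil2/\gamma\rceil,\qquad\theta=\frac{\gamma^2}{36M},\qquad\nu=3^{M/2},$$

and the parameters

$$Q=\lfloor\omega^{2/M}\rfloor,\quad\tau=\sqrt Q,\quad q=\lceil e^{\sqrt{\log\omega}}\rceil,\quad L=2\lceil20\sqrt{\log\omega}\,\rceil,\quad g=4L+24M.$$

We take $\omega$ large enough that

$$2/\theta\le q^{1/4},\qquad1+\sqrt q\le\tau,\qquad\tfrac12\omega^{1/M}\le\tau\le\omega^{1/M}. \tag{4}$$

Put $\Delta=2KQ+2$. Let $p$ be any integer with $p\ge2\Delta^g/\gamma$, and let $n=a_Mp$. Note that $2\Delta^g/\gamma=\exp(O(\log^{3/2}\omega))$ and that $\eta p=8\gamma n$.

The vectors will be indexed by *nodes*. Start with a set $S_1$ of $a_1p$ nodes. For $j=2,\dots,M$, introduce new disjoint sets $W_j,T_j,U_j$ with

$$|T_j|=a_{j-1}p,\qquad|W_j|=|U_j|=(a_j-a_{j-1})p.$$

Put $S_j=T_j\cup U_j$, so that $|S_j|=a_jp$. Nodes in $S_j$ or $W_j$ have *level* $j$. Fix bijections $T_j\to S_{j-1}$ and $U_j\to W_j$, all denoted by $\pi$.

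Let $\{b_v:v\in S_1\}$ be the standard basis of $\mathbb R^{S_1}$. Define the other vectors, in the order $W_2,T_2,U_2,W_3,\dots$, by the equations

$$b_w=Q^{-1/2}\sum_{v\in\Gamma(w)}b_v,\qquad w\in W_j,\quad\Gamma(w)\subseteq S_{j-1},\quad|\Gamma(w)|=Q, \tag{W}$$

$$b_t=b_{\pi(t)}+q^{-1/2}\sum_{v\in\Gamma(t)}b_v,\qquad t\in T_j,\quad\Gamma(t)\subseteq W_j,\quad|\Gamma(t)|=q, \tag{T}$$

$$b_u=b_{\pi(u)}+q^{-1/2}\sum_{v\in\Gamma(u)}b_v,\qquad u\in U_j,\quad\Gamma(u)\subseteq T_j,\quad|\Gamma(u)|=q. \tag{U}$$

Let $x_v=b_v/\|b_v\|_2$. The $j$-th *layer* is $\mathcal L_j=\{x_v:v\in S_j\}$, and the dataset is the union of the layers. The nodes in $W_j$ are auxiliary and do not give data points.

Equations (T) and (U) convert between $S_{j-1}\cup W_j$ and $S_j$ cheaply in both directions. Only (W) is expensive, and it is needed only to go from a smaller layer to a larger one.

It remains to choose the sets $\Gamma$. The equations of one kind and one index $j$ form a *family*. A family has a *fan-in* $d\in\{q,Q\}$ and a *source*, namely the set $S_{j-1}$, $W_j$ or $T_j$ that contains its sets $\Gamma$. There are fewer than $3M$ families. Each has at most $n$ equations and a source of size between $p$ and $n$, and each node lies in at most two sources.

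Let $\mathcal G$ be the bipartite graph that joins each equation to all nodes that occur in it, on either side.

**Lemma 3.** *The sets $\Gamma$ can be chosen so that:*

*(a) $\mathcal G$ has no cycle of length at most $g$;*

*(b) in a family of fan-in $d$, each node belongs to at most $Kd$ of the sets $\Gamma$;*

*(c) if $P$ is a subset of the source of a family of fan-in $d$ and $|P|\ge2\gamma n$, then at most $3n/(\gamma d)$ equations of the family have $\Gamma\cap P=\emptyset$.*

*Proof.* Start with all sets $\Gamma$ empty, so that $\mathcal G$ is a disjoint union of paths. Fill the sets one element at a time, in a fixed order. Draw each element uniformly from the nodes of the source that satisfy two conditions: they have been used fewer than $Kd$ times in the family, and they are at distance at least $g$ from the current equation. This preserves (a) and (b), and keeps all degrees at most $\Delta$.

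The first condition excludes at most $n/K\le\gamma n/2$ nodes, and the second excludes at most $\Delta^g\le\gamma n/2$. Since $\gamma n<p$, a draw is always possible.

Fix a family and a set $P$ as in (c). Whatever the earlier draws were, each draw for this family falls in $P$ with probability at least $\gamma$. A fixed set of more than $3n/(\gamma d)$ equations therefore avoids $P$ with probability at most $(1-\gamma)^{3n/\gamma}\le e^{-3n}$. By a union bound, (c) fails with probability at most $3M\,4^ne^{-3n}<1$. ∎

We fix such a choice for the rest of the section.

### 3.2 Exemplars that form a complete layer

**Lemma 4.** *The vectors $b_v$ are pairwise nonparallel and satisfy $1\le\|b_v\|_2\le\nu$. Moreover, for every $j$,*

$$F_\infty(\mathcal L_j)\le\nu(3q)^M\tau^{M-j}.$$

*Proof.* Consider the paths in $\mathcal G$ that start at $v$ and repeatedly pass from a node to its defining equation and on to a node on its right-hand side. They have length less than $6M$, so by Lemma 3(a) they form a tree. All coefficients are positive, so the support of $b_v$ is the set of nodes of $S_1$ in this tree. In particular, the terms on the right-hand side of any equation have disjoint nonempty supports.

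It follows that if the squared norms on $S_{j-1}$ lie in $[1,\alpha]$, then those on $W_j$, $T_j$ and $U_j$ lie in $[1,\alpha]$, $[1,2\alpha]$ and $[1,3\alpha]$, respectively. This proves the norm bounds.

Suppose that $b_v$ and $b_{v'}$ have the same support. If it is a singleton, then $v=v'\in S_1$. Otherwise, choose two nodes of $S_1$ from the supports of different terms in the equation defining $v$. They are joined by a path through that equation, and also by a path in the tree of $v'$. Both paths have length less than $12M$, so they coincide by Lemma 3(a). Hence $v$ lies in the tree of $v'$. By symmetry $v'$ lies in the tree of $v$, and so $v=v'$.

We now bound the $\ell_1$ norms of representations by the vectors $b_v$. Substituting (W) into (T) and (U) expresses every vector of $S_j$ by those of $S_{j-1}$, with norm at most

$$\tau+\sqrt q\,(1+\sqrt q\,\tau)\le3q\tau.$$

In the other direction, solve (U) for $b_{\pi(u)}$ and then (T) for $b_{\pi(t)}$. This expresses every vector of $S_{j-1}$ by those of $S_j$, with norm at most

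$$1+\sqrt q\,(1+\sqrt q)\le3q.$$

Composing these representations expresses every vector of every $S_i$ by those of $S_j$, with norm at most $(3q)^M\tau^{M-j}$. Normalizing the vectors costs a further factor of at most $\nu$. ∎

### 3.3 Exemplars from incomplete layers

Fix $j$, and let $\mathcal X_0$ omit at least $\eta p$ points from each of $\mathcal L_j,\dots,\mathcal L_M$. It may contain all other data points. We will find a linear functional that is large at an omitted point and small on all of $\mathcal X_0$.

We first specify the nodes at which the functional may be large. For $i\ge j$, let $Z_i=\{v\in S_i:x_v\notin\mathcal X_0\}$. For $i<j$, let $Z_i=S_i$. In both cases $|Z_i|\ge8\gamma n$. Let $A_0$ consist of $Z_1$ together with the following nodes for each $i\ge2$.

- If $|Z_i\cap T_i|\ge4\gamma n$, include $Z_i\cap T_i$ and all of $W_i$.
- Otherwise, include $Z_i\cap U_i$ and its image under $\pi$. In this case we call the equations (U) of index $i$ *links*, and we call $u$ and $\pi(u)$ *partners*.

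Equations that are not links are *ordinary*. The set $S_M$ and the source of each ordinary family contain at least $4\gamma n$ nodes of $A_0$. A link meets $A_0$ either in exactly its two partners or not at all, and each node of $A_0$ lies in at most one link.

**Lemma 5.** *There is a set $A\subseteq A_0$ with $|A\cap S_M|\ge3\gamma n$ such that:*

*(a) every link that meets $A$ does so in exactly its two partners;*

*(b) every ordinary equation of fan-in $d$ that meets $A$ has $|\Gamma\cap A|\ge\theta d$.*

*Proof.* Start with $A=A_0$. While some equation violates (b), *clear* it by deleting from $A$ all of its nodes and their partners. This preserves (a), and no equation is cleared twice. Since $\theta d\ge2$ by (4), one clearing deletes at most $2(\theta d+2)\le4\theta d$ nodes.

Suppose that the number of deleted nodes ever exceeds $\gamma n$, and consider the first time it does. At most $\gamma n+4\theta Q\le2\gamma n$ nodes have then been deleted. The source of each ordinary family therefore still contains at least $2\gamma n$ nodes of $A$, and the cleared equations avoid all of them. By Lemma 3(c), each family accounts for at most

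$$\frac{3n}{\gamma d}\cdot4\theta d=\frac{12\theta n}{\gamma}$$

deletions. The total is at most $36M\theta n/\gamma=\gamma n$, a contradiction. Hence at most $\gamma n$ nodes are deleted, and at least $3\gamma n$ remain in $S_M$. ∎

Property (b) lets us balance an equation by spreading a value over many nodes of $A$. Repeating this makes the individual values small, while their $\ell_2$ norm grows slowly.

**Lemma 6.** *Let $\kappa=4(K+1)/\theta$ and $\sigma=2(2/\theta)^M\tau^{-(M-j+1)}$. For every $v_0\in A\cap S_M$ there is a vector $y\in\mathbb R^{S_1}$ with*

$$\langle y,x_{v_0}\rangle\ge\frac1{2\nu},\qquad\|y\|_2^2\le\kappa^{L+1},\qquad|\langle y,x\rangle|\le\sigma\ \text{ for all }x\in\mathcal X_0.$$

*Proof.* Write each equation $e$ as $\sum_vh_{ev}b_v=0$ by moving all terms to one side. Then $|h_{ev}|=d^{-1/2}$ on its set $\Gamma$, and $|h_{ev}|=1$ on its other nodes. A node has at most two coefficients of the second kind, so Lemma 3(b) gives

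$$\sum_eh_{ev}^2\le2+2K\quad\text{for every node }v. \tag{5}$$

*Values on a tree.* We assign a number $z_v$ to each node. The node $v_0$ forms generation $0$, and $z_{v_0}=1$. Let $v$ be a node of generation $\ell<L$, and let $e$ be any equation containing $v$ other than the one through which $v$ was reached. Define a set $H$ of *children* as follows. If $e$ is a link, $H$ consists of the partner of $v$. Otherwise, $H=(\Gamma\cap A)\setminus\{v\}$, where $\Gamma$ is the set belonging to $e$. The children join generation $\ell+1$ and receive the values

$$z_{v'}=-\frac{h_{ev}z_v}{h_{ev'}|H|},\qquad v'\in H.$$

Nodes that are never reached receive the value $0$. Thus $z$ is supported on $A$.

Since $g\ge4L+2$, distinct nonbacktracking walks from $v_0$ of length at most $2L+1$ have distinct endpoints. Hence no node is reached twice, and an equation used above contains no reached nodes other than $v$ and its children. Such an equation satisfies $\sum_vh_{ev}z_v=0$. Every other equation contains at most one reached node, and that node belongs to generation $L$.

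*Size of the values.* For an ordinary equation, Lemma 5(b) gives $|H|\ge\theta d-1\ge\theta d/2$. Therefore

$$|z_{v'}|\le\frac2{\theta\sqrt d}\,|z_v|,\qquad\sum_{v'\in H}z_{v'}^2\le\frac2\theta\,h_{ev}^2z_v^2. \tag{6}$$

For a link we have $|z_{v'}|=|z_v|$, and the second inequality in (6) still holds. We draw three conclusions.

First, by (5) and (6), the sum of squares grows by a factor of at most $\kappa$ per generation. Hence $\|z\|_2^2\le\kappa^{L+1}$.

Second, by (4), a step through an ordinary equation multiplies the absolute value by at most $q^{-1/4}$. Two consecutive steps cannot both use links, so the values in generation $L$ have absolute value at most $q^{-L/8}\le\omega^{-5}$. Hence

$$\Big|\sum_vh_{ev}z_v\Big|\le\omega^{-5}\quad\text{for every equation }e. \tag{7}$$

Third, no step increases the absolute value. A step can lower the level only through an equation (W), and then only by one. Since $\sqrt d=\tau$ for these equations,

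$$|z_v|\le\Big(\frac2{\theta\tau}\Big)^{M-i}\quad\text{for every node }v\text{ of level }i. \tag{8}$$

*The functional.* Let $y$ be the restriction of $z$ to $S_1$, so that $\|y\|_2^2\le\kappa^{L+1}$. The errors $\langle y,b_v\rangle-z_v$ vanish on $S_1$. The numbers $\langle y,b_v\rangle$ satisfy all the equations exactly, and by (4) the coefficients on each right-hand side sum to at most $\tau$.

Now pass through the sets $W_2,T_2,U_2,\dots$ in order. If the errors on all earlier sets are at most $\varepsilon$ in absolute value, then (7) bounds those on the next set by $\tau\varepsilon+\omega^{-5}$. There are $3(M-1)$ sets and $\tau\geq2$, so

$$|\langle y,b_v\rangle-z_v|\le\tau^{3M}\omega^{-5}\le\omega^{-2}\quad\text{for all }v. \tag{9}$$

In particular, $\langle y,x_{v_0}\rangle\ge(1-\omega^{-2})/\nu\ge1/(2\nu)$.

Finally, let $x_v\in\mathcal X_0$. If $v$ has level at least $j$, then $v\notin A$ and $z_v=0$. Otherwise (8) gives $|z_v|\le\sigma/2$. Since $\omega^{-2}\le\sigma/2$ and $\|b_v\|_2\ge1$, inequality (9) gives $|\langle y,x_v\rangle|\le\sigma$ in both cases. ∎

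### 3.4 Effect of the ambient dimension

So far the data lie in a space of dimension $a_1p$. A random projection reduces the dimension to about $\omega^2\log p$, and preserves the bounds that we need for all sets of exemplars at once.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal X$ consist of $N$ pairwise nonparallel unit vectors, let $\omega\ge2$, and let $D\ge C_0\omega^2\log(2N)$. Then there is an injection $x\mapsto\tilde x$ from $\mathcal X$ into the unit sphere of $\mathbb R^D$ such that, for all $x\in\mathcal X$ and $\mathcal X_0\subseteq\mathcal X$,*

$$f_\infty(\tilde x,\tilde{\mathcal X}_0)\le4f_\infty(x,\mathcal X_0),\qquad f_\omega(\tilde x,\tilde{\mathcal X}_0)\ge\tfrac1{10}f_\omega(x,\mathcal X_0).$$

*Proof.* Let $\Pi$ be a matrix with $D$ rows and independent $\mathcal N(0,1/D)$ entries. The matrix deviation inequality [14, Theorem 9.1.1] states that, for every bounded set $\mathcal K$,

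$$\mathbb E\sup_{v\in\mathcal K}\big|\|\Pi v\|_2-\|v\|_2\big|\le\frac{C'}{\sqrt D}\,\mathbb E\sup_{v\in\mathcal K}|\langle\xi,v\rangle|,$$

where $\xi$ is a standard Gaussian vector and $C'$ is an absolute constant. For $\mathcal K=\operatorname{conv}(\pm\mathcal X)$, the last expectation is at most $\sqrt{2\log(2N)}$. Nonparallel vectors almost surely remain nonparallel. For large $C_0$ we can therefore fix a matrix $\Pi$ that keeps the data nonparallel and satisfies

$$\big|\|\Pi v\|_2-\|v\|_2\big|\le1/\omega\quad\text{for all }v\in\mathcal K. \tag{10}$$

Put $\tilde x=\Pi x/\|\Pi x\|_2$. Since $\frac12\le\|\Pi x\|_2\le2$, applying $\Pi$ to an exact representation proves the first inequality.

For the second, let $\tilde c$ attain $\tilde f=f_\omega(\tilde x,\tilde{\mathcal X}_0)$, with residual $\tilde r$. Define

$$c_i=\tilde c_i\,\frac{\|\Pi x\|_2}{\|\Pi x_i\|_2},\qquad s=\|c\|_1,\qquad r=x-\sum_ic_ix_i.$$

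Then $s\le4\|\tilde c\|_1$, $\|\Pi r\|_2\le2\|\tilde r\|_2$ and $r\in(1+s)\mathcal K$. By (10), we have $\|r\|_2\le2\|\tilde r\|_2+(1+s)/\omega$. If $1+s\le\omega$, it follows that

$$f_\omega(x,\mathcal X_0)\le s+4\omega\|\tilde r\|_2^2+\frac{(1+s)^2}\omega\le1+2s+4\omega\|\tilde r\|_2^2\le1+8\tilde f.$$

If $1+s>\omega$, then $f_\omega(x,\mathcal X_0)\le\omega/2\le1+s\le1+8\tilde f$ as well. Finally, $1+8\tilde f\le10\tilde f$ by (2). ∎

Combining these lemmas gives the main construction.

**Theorem 2.** *Fix $M\geq2$, integers $0<a_1<\dots<a_M$, and $\eta\in(0,1)$. There is a constant $C_1$ such that the following holds for all sufficiently large $\omega$, with $E=\exp(C_1\sqrt{\log\omega})$. For all integers $p\ge\exp(C_1\log^{3/2}\omega)$ and $D\ge C_1\omega^2\log p$, there is a dataset in $\mathbb R^D$ that is a disjoint union of layers $\mathcal L_1,\dots,\mathcal L_M$ with $|\mathcal L_j|=a_jp$, such that for every $j$:*

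*(i) $F_\infty(\mathcal L_j)\le E\,\omega^{1-j/M}$;*

*(ii) if $\mathcal X_0$ omits at least $\eta p$ points from each of $\mathcal L_j,\dots,\mathcal L_M$, then at least $\eta p/4$ data points $x$ satisfy $f_\omega(x,\mathcal X_0)\ge E^{-1}\omega^{1-(j-1)/M}$.*

*Proof.* First consider the dataset of Section 3.1. Part (i) follows from Lemma 4, because $\nu(3q)^M=e^{O(\sqrt{\log\omega})}$.

For (ii), take any of the at least $3\gamma n\geq\eta p/4$ nodes $v_0\in A\cap S_M$, and let $y$ be given by Lemma 6. If $x_{v_0}=\sum_{x_i\in\mathcal X_0}c_ix_i+r$, then taking the inner product with $y$ gives

$$\frac1{2\nu}\le\sigma\|c\|_1+\|y\|_2\|r\|_2.$$

One of the two terms is at least $1/(4\nu)$. Hence

$$f_\omega(x_{v_0},\mathcal X_0)\ge\min\Big\{\frac1{4\nu\sigma},\ \frac\omega{32\nu^2\kappa^{L+1}}\Big\}.$$

By (4), the first quantity is at least a constant times $\omega^{1-(j-1)/M}$. The second is $\omega\,e^{-O(\sqrt{\log\omega})}$. This proves (ii).

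Since $N\le Ma_Mp$, Lemma 7 moves the dataset into $\mathbb R^D$. Its constant factors are absorbed by increasing $C_1$. ∎

## 4 The Application to Nested Selection

We now choose the layer sizes to form a hard bidding instance, and then discuss the consequences for FFS and related methods.

### 4.1 A lower bound for every ordering

The following lemma is a version of the reduction in [5] that tolerates slightly incomplete layers.

**Lemma 8.** *Let $\mathcal X$ be a disjoint union of layers of sizes $a_1p<\dots<a_Mp$, where $a_1\geq1$ and $\beta(a)>\rho+(M+1)\eta$. For every ordering there is an index $j$ such that the prefix $\mathcal P_j=\mathcal X^{(\rho a_jp+\eta p)}$ omits at least $\eta p$ points from each of $\mathcal L_j,\dots,\mathcal L_M$.*

*Proof.* Suppose not. Then for every $j$ there is an index $i(j)\ge j$ with

$$|\mathcal P_j\cap\mathcal L_{i(j)}|>(a_{i(j)}-\eta)p.$$

Set $i_0=0$ and $i_t=i(i_{t-1}+1)$, stopping when $i_t=M$. The prefixes are nested and the layers are disjoint. Counting the points of $\mathcal P_{i_{t-1}+1}$ therefore gives

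$$\sum_{s=1}^t(a_{i_s}-\eta)\le\rho a_{i_{t-1}+1}+\eta\quad\text{for every }t.$$

Since $t\le M$ and $a_1\ge1$, this implies $\beta(a)\le\rho+(M+1)\eta$, a contradiction. ∎

**Theorem 3.** *Fix $1\le\rho<4$, and let $M=M(\rho)$. There are constants $C$ and $\Lambda_0$, depending only on $\rho$, with the following property. Let $\lambda\in(1,\infty]$ and $D$ satisfy $\Lambda=\min\{\lambda,\sqrt D\}\ge\Lambda_0$. Then there are a dataset $\mathcal X\subset\mathbb R^D$ and budgets $k_1,\dots,k_M$, each with finite optimal cost, such that every ordering satisfies*

$$F_\lambda(\mathcal X^{(\rho k+3D)})\ \ge\ F^{\rm av}_\lambda(\mathcal X^{(\rho k+3D)})\ \ge\ \Lambda^{1/M}e^{-C\sqrt{\log\Lambda}}\,F^*_\lambda(k) \tag{11}$$

*for at least one $k\in\{k_1,\dots,k_M\}$.*

*Proof.* Since $\rho_M>\rho$, some $M$-tuple $a$ has $\beta(a)>\rho$. The function $\beta$ is continuous and invariant under scaling, so we may take the $a_j$ to be strictly increasing positive integers. Fix $\eta\in(0,1)$ with $\beta(a)>\rho+(M+1)\eta$. With $C_1$ from Theorem 2, put

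$$\omega=\frac\Lambda{\log\Lambda},\qquad p=\Big\lceil\exp(C_1\log^{3/2}\omega)+\frac{3D}\eta\Big\rceil.$$

Then $\log p=O(\log^{3/2}\Lambda+\log D)$. Since $D\ge\Lambda^2$ and $(\log D)/D$ is decreasing for $D\geq3$, we have

$$\frac{\omega^2\log p}{D}=O\Big(\frac1{\sqrt{\log\Lambda}}\Big).$$

Thus Theorem 2 applies when $\Lambda_0$ is large. Take its dataset, and put $k_j=a_jp$.

Given an ordering, take $j$ from Lemma 8. Since $3D\le\eta p$, the prefix $\mathcal X^{(\rho k_j+3D)}$ is contained in $\mathcal P_j$, so Theorem 2(ii) applies to it. Also, $\omega\le\lambda$ gives $f_\omega\le f_\lambda\le f_\infty$. Using $N\le Ma_Mp$, we obtain

$$F^{\rm av}_\lambda(\mathcal X^{(\rho k_j+3D)})\ge\frac\eta{4Ma_M}\,E^{-1}\omega^{1-(j-1)/M},\qquad F^*_\lambda(k_j)\le F_\infty(\mathcal L_j)\le E\,\omega^{1-j/M}.$$

The ratio of these bounds is a constant times $E^{-2}\omega^{1/M}$, which is at least $\Lambda^{1/M}e^{-C\sqrt{\log\Lambda}}$ for a suitable $C$. ∎

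Theorems 1 and 3 establish the table in Section 1.1. They also establish it for the average cost, because the optimal average cost is at most $F^*_\lambda(k)$.

### 4.2 Consequences for farthest first search

**Randomized methods.** For each starting point and each rule for breaking ties, FFS produces an ordering, so Theorem 3 applies to it. Randomization does not remove the loss. For any distribution over orderings, one of the $M$ budgets satisfies (11) with probability at least $1/M$. At that budget, the expected cost exceeds the optimum by a factor $\Lambda^{1/M-o(1)}$.

**Independent subspaces.** Our dataset, viewed as lying in its own span, trivially satisfies the independence assumption of [1]. The bound for $F_\lambda$ with prefixes of length $\rho k$ also persists when small classes are added.

To see this, enlarge the ambient space and adjoin a set $\mathcal Y$ of at most $3D/4$ unit vectors, drawn from independent subspaces orthogonal to $\mathbb R^D$. Any ordering of $\mathcal X\cup\mathcal Y$ induces an ordering of $\mathcal X$, for which Theorem 3 provides a budget $k$. At the budget $k'=k+|\mathcal Y|$, the optimum for the enlarged dataset is at most $F^*_\lambda(k)$. The prefix of length $\rho k'\le\rho k+3D$ costs at least the right-hand side of (11), since points of $\mathcal Y$ do not help to represent points of $\mathcal X$.

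This does not conflict with the subspace-preserving theorems of [1]. Those theorems concern which coefficients are nonzero, while Theorem 3 concerns the objective that the exemplars are chosen to minimize.

## 5 Conclusion

For every fixed oversampling factor below $4$, requiring exemplars to be nested causes a worst-case loss that is polynomial in $\min\{\lambda,\sqrt D\}$. We determined its exponent, allowing $3D$ additional exemplars when $\lambda>\sqrt D$. The constant guarantee of farthest first traversal therefore has no counterpart for the self-representation cost, even with unlimited computation.

Two questions are left open. Our upper and lower bounds differ by a factor $e^{O(\sqrt{\log\Lambda})}$. Also, when $\lambda$ is much larger than $\sqrt D$ and the $3D$ additional exemplars are not allowed, our lower bound still holds, but we have not shown that it is tight.

## Appendix: Proof of Lemma 1

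Clearly $\rho_1=1$. For two targets, $\beta(1,x)=\min\{x,1+1/x\}$, whose maximum over $x\ge1$ is $\varphi$.

For $a=(1,2,3)$, the index sequences $(3)$, $(1,3)$, $(2,3)$ and $(1,2,3)$ have values $3,2,2,2$ in (3). Hence $\rho_3\ge2$. Conversely, let $a=(1,x,y)$. The following index sequences have value at most $2$:

- $(2,3)$, if $x\le2$;
- $(1,2,3)$, if $x>2$ and $y\ge1+x$;
- $(1,3)$, if $x>2$ and $y<1+x$.

Thus $\rho_3=2$.

For general $m$, put $\alpha_t=a_{i_{t-1}+1}$, and let $i_t$ be the largest index with $a_{i_t}\le2\alpha_t$. Then $\alpha_{t+1}>2\alpha_t$, so

$$a_{i_1}+\dots+a_{i_t}\le2(\alpha_1+\dots+\alpha_t)\le4(1-2^{-t})\alpha_t.$$

Hence $\rho_m\le4(1-2^{-m})<4$.

Finally, the deterministic lower bound for online bidding [5] states that for every $\rho<4$ there is an $m$ with $\beta(1,2,\dots,m)>\rho$. This is Theorem 4(b) in the extended abstract of that paper, and it gives $\sup_m\rho_m=4$. ∎
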